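# The k-Level Diameter Constrained Spanning Tree Problem: Center Chains and Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract** Gouveia, Leitner and Ljubić showed that if a tree of diameter at most $D$ contains a subtree of diameter at most $D'<D$, then the two centers can be chosen at distance at most $\lfloor D/2\rfloor-\lceil D'/2\rceil$. We strengthen this result in two directions. First, for $k$ nested node sets, a single choice of centers, called a center chain, meets the corresponding bound for all pairs of levels. A tree is feasible if and only if it has such a chain, and we determine all matrices of pairwise bounds that admit an analogous characterization. Second, we prove an approximate converse in arbitrary graphs. Every graph with a center chain has a spanning tree that exceeds each diameter bound by a factor of at most $2\cos(\pi/(k+2))$, and for fixed $k$ this tree can be found in polynomial time. For $k\ge2$ no factor below $2^{1-1/k}$ is valid, and achieving such a factor on feasible instances is NP-hard. The optimal factor is therefore $\sqrt2$ for two levels and $2$ for an unbounded number of levels. For fixed $k\ge3$ a gap remains.

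**Keywords** Spanning trees · Diameter constraints · Tree centers · Approximation algorithms

**Mathematics Subject Classification** 05C05 · 05C12 · 68W25 · 90C27

## 1 Introduction and Motivation

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and nonnegative edge costs. The diameter constrained spanning tree problem (DMSTP) asks for a cheapest spanning tree in which no path has more than a prescribed number of edges. In a multicast network this number limits the delay between two users. Different services tolerate different delays, so it is natural to prescribe a separate limit for each group of users.

In the *$k$-level diameter constrained spanning tree problem* ($k$-DMSTP) we are given node sets and integers
$$\emptyset\ne P_1\subseteq\dots\subseteq P_k=V,\qquad 1\le D_1<\dots<D_k .$$
A spanning tree $T$ is *$\rho$-feasible* if, for every $i$, any two nodes of $P_i$ are joined in $T$ by at most $\rho D_i$ edges. It is *feasible* if it is $1$-feasible, and we seek a feasible tree of minimum cost. Bounds larger than $n$ impose nothing, so we assume $D_k\le n$ when discussing running times.

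The case $k=2$ was introduced by Gouveia, Leitner and Ljubić [4], who proposed general $k$ as a topic for further study. Their main structural result [4, Proposition 1] says that in every feasible tree the centers of the two levels can be chosen at distance at most
$$\lfloor D_2/2\rfloor-\lceil D_1/2\rceil. \tag{1}$$
This leaves two questions. With more levels, can one choice of centers meet all bounds of this form? And if the input graph has centers that are this close, how good a spanning tree must it contain?

**Our Contribution** We prove three results.

(a) *Centers in trees.* A tree is feasible if and only if it has a *center chain*. Such a chain satisfies the analogue of (1) for all pairs of levels at once. All $k$ centers lie in a subtree with at most $\lceil D_k/2\rceil-\lfloor D_1/2\rfloor$ edges, which is the bound obtained in [4] for the two extreme levels alone (Corollary 1). More generally, we determine exactly which matrices of bounds between node sets can be expressed through centers in this way (Theorem 1).

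(b) *A converse in graphs.* Every graph with a center chain has a $\rho_k$-feasible spanning tree, where
$$\rho_k=2\cos\frac{\pi}{k+2}.$$
For fixed $k$ this gives a polynomial algorithm that either finds such a tree or proves the instance infeasible (Theorem 2). If the bounds $D_i$ are also fixed and the instance is feasible, the cost can be kept within $O(\log n)$ times the optimum (Corollary 2).

(c) *Lower bounds.* For $k\ge2$, the converse in (b) fails for every factor below $2^{1-1/k}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm achieves such a factor on all feasible instances, even if costs are ignored (Theorem 3).

For the two-level problem of [4], the bounds in (b) and (c) both equal $\sqrt2$. Both tend to $2$ as $k$ grows. They do not coincide for fixed $k\ge3$.

**Outline of the Paper** After a review of earlier work, Section 2 treats centers in trees. Section 3 builds spanning trees from center chains, Section 4 proves the lower bounds, and Section 5 concludes.

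### 1.1 Related Literature

The closest work is [4], where (1) is used to derive layered graph formulations and branch-and-cut algorithms. The NP-hardness result given there concerns cost minimization. With one level, feasibility is easy to decide, since a shortest path tree from an absolute center has minimum diameter (Hassin and Tamir [6]). This is the case $k=1$ of Theorem 2. Kortsarz and Peleg [8] gave a logarithmic approximation for cheapest Steiner trees of constant diameter, which we use in Section 3.3.

Francis, Lowe and Ratliff [3] characterized when facilities can be placed on a continuous tree subject to upper bounds on their distances. If centers could lie anywhere on an edge, the existence part of Theorem 1 would follow from their separation conditions. Theorem 1 adds that each center can be a node or an edge midpoint, as the parity of its bound requires, and that the condition on the matrix is necessary.

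Hassin and Levin [5] minimized the largest tree distance over an arbitrary set of node pairs in a metric, and showed that a ratio below $2$ is NP-hard to achieve. Our constraints are instead described by a constant number of nested sets. Nested terminal sets without distance bounds appear in the multi-level Steiner tree problem (Ahmed et al. [1]).

The clause gadget in Section 4 uses the idea of encoding a truth assignment by two disjoint connected subgraphs; see van 't Hof, Paulusma and Woeginger [7]. The recurrence in Section 3.2 resembles those used to analyze doubling strategies [2]. We are not aware of earlier approximation guarantees for the $k$-DMSTP with $k\ge2$.

## 2 Graph Theoretical Properties of k-DMSTP Trees

This section asks when distance bounds between several node sets of a tree can be replaced by bounds on their centers. We first allow arbitrary sets and then specialize to nested ones.

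**Notation and Definitions.** A *point* of a graph $H$ is a node or the midpoint of an edge. Edges have length one, a midpoint is at distance $1/2$ from both ends of its edge, and $d_H$ denotes the resulting distance. We drop the subscript when the graph is clear.

A *$D$-center* of a node set $X$ is a point $c$ with $d(c,v)\le D/2$ for all $v\in X$, where $c$ must be a node if $D$ is even and a midpoint if $D$ is odd. Thus a central edge in the sense of [4] is represented by its midpoint.

### 2.1 Simultaneous Bounds on the Distances Between Centers

Let $(D_{ij})$ be a symmetric $k\times k$ matrix of positive integers, and put
$$D_i=D_{ii},\qquad \delta_{ij}=D_{ij}-\frac{D_i+D_j}{2}.$$
Let $X_1,\dots,X_k$ be nonempty, possibly overlapping node sets of a tree with at least one edge. They *respect* the matrix if $d(u,v)\le D_{ij}$ whenever $u\in X_i$ and $v\in X_j$. A *center system* consists of a $D_i$-center $c_i$ of each $X_i$ such that $d(c_i,c_j)\le\delta_{ij}$ for all $i,j$.

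**Theorem 1** *The following statements are equivalent.*

*(i) $\delta_{il}\le\delta_{ij}+\delta_{jl}$ for all $i,j,l$.*

*(ii) In every tree with at least one edge, nonempty node sets $X_1,\dots,X_k$ respect the matrix if and only if they have a center system.*

Sets with a center system always respect the matrix, because $D_i/2+\delta_{ij}+D_j/2=D_{ij}$. The theorem therefore follows from the next two lemmas.

**Lemma 1** *If (i) holds, then sets that respect the matrix have a center system.*

*Proof* Taking $l=i$ in (i) gives $\delta_{ij}\ge0$. Let $L=\max_{i,j}D_{ij}$. Attach a path of length $L$ to a node $o$ of the given tree $T$, and root the enlarged tree at the far end of this path. Write $\operatorname{dep}(x)$ for the depth of a point $x$.

If $x'$ and $y'$ are ancestors of $x$ and $y$, respectively, then
$$d(x',y')=\max\{\,|\operatorname{dep}(x')-\operatorname{dep}(y')|,\ d(x,y)-d(x,x')-d(y,y')\,\}. \tag{2}$$
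Indeed, if the lowest common ancestor of $x,y$ has depth $m$, then that of $x',y'$ has depth $\min\{m,\operatorname{dep}(x'),\operatorname{dep}(y')\}$.

Put $b_{ij}=D_{ij}-D_i/2=\delta_{ij}+D_j/2$, which lies in $[0,L]$, and define
$$t_i=\max\{\operatorname{dep}(v)-b_{ij}:\ 1\le j\le k,\ v\in X_j\}\ge0.$$
Let the maximum be attained by $j=a(i)$ and $v=v_i$, and let $c_i$ be the ancestor of $v_i$ at depth $t_i$. Since $t_i-D_i/2$ is an integer, $c_i$ is a node exactly when $D_i$ is even.

We first show that $c_i$ is a $D_i$-center of $X_i$. For $v\in X_i$ we have
$$t_i-\operatorname{dep}(v)\le d(v_i,v)-b_{i,a(i)}\le D_i/2,\qquad \operatorname{dep}(v)-t_i\le b_{ii}=D_i/2.$$
Applying (2) with $x=v_i$, $x'=c_i$ and $y=y'=v$ gives $d(c_i,v)\le D_i/2$.

Next consider two indices $i,l$. By (i),
$$|t_i-t_l|\le\max_j|b_{ij}-b_{lj}|=\max_j|\delta_{ij}-\delta_{lj}|\le\delta_{il}$$
and
$$d(v_i,v_l)-b_{i,a(i)}-b_{l,a(l)}\le\delta_{a(i),a(l)}-\delta_{i,a(i)}-\delta_{l,a(l)}\le\delta_{il}.$$
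Hence (2) gives $d(c_i,c_l)\le\delta_{il}$.

Finally, fold the added path onto an edge $\{o,o'\}$ of $T$ by sending its nodes alternately to $o$ and $o'$. This map fixes $T$, sends nodes to nodes and midpoints to midpoints, and increases no distance. The images of the $c_i$ form a center system in $T$. □

**Lemma 2** *If (i) fails, then some sets on a path respect the matrix but have no center system.*

*Proof* Suppose $\delta_{il}>\delta_{ij}+\delta_{jl}$. Give the complete graph on $\{1,\dots,k\}$ the edge lengths $D_{ab}$, and let $x_a$ be the distance from $i$ to $a$ in this graph. On the path with nodes $0,1,\dots,\max_{a,b}D_{ab}$, the sets $X_a=\{x_a\}$ respect the matrix.

Suppose they have a center system. Then $\delta_{ij}\ge0$, so $l\ne i$. Moreover,
$$x_l\le d(c_i,c_l)+(D_i+D_l)/2. \tag{3}$$
Let $i=i_0,\dots,i_m=l$ be a shortest path in the complete graph. If $m=1$, then
$$d(c_i,c_l)\le\delta_{ij}+\delta_{jl}<\delta_{il}=x_l-(D_i+D_l)/2.$$
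If $m\ge2$, then
$$d(c_i,c_l)\le\sum_{a=1}^m\delta_{i_{a-1}i_a}=x_l-(D_i+D_l)/2-\sum_{a=1}^{m-1}D_{i_a}.$$
Both cases contradict (3). □

### 2.2 Center Chains

We return to the $k$-DMSTP. A *center chain* of a connected spanning subgraph $H$ of $G$ is a sequence $c_1,\dots,c_k$ such that $c_i$ is a $D_i$-center of $P_i$ in $H$ and
$$d_H(c_i,c_{i+1})\le(D_{i+1}-D_i)/2\qquad(1\le i<k).$$

**Corollary 1** *A spanning tree is feasible if and only if it has a center chain. Every center chain of a tree has the following properties.*

*(a) For all $i<j$, the central nodes or edges of levels $i$ and $j$ are at distance at most $\lfloor D_j/2\rfloor-\lceil D_i/2\rceil$, measured between nearest end nodes as in [4].*

*(b) All central nodes and edges lie in one subtree with at most $\lceil D_k/2\rceil-\lfloor D_1/2\rfloor$ edges.*

*Proof* Take $X_i=P_i$ and $D_{ij}=\max\{D_i,D_j\}$. Then $\delta_{ij}=|D_i-D_j|/2$ satisfies (i), and center systems are exactly center chains. Theorem 1 gives the equivalence.

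Part (a) is clear if $c_i=c_j$. Otherwise the distance in question equals $d(c_i,c_j)$ minus $1/2$ for each odd number among $D_i,D_j$, and $d(c_i,c_j)\le(D_j-D_i)/2$.

For (b), walk through $c_1,\dots,c_k$ along tree paths in steps of length $1/2$. The walk has at most $D_k-D_1$ steps. It alternates between nodes and midpoints, and starts at a midpoint exactly when $D_1$ is odd. The number of edges it enters is thus at most the number of odd integers in $[D_1,D_k]$, which is $\lceil D_k/2\rceil-\lfloor D_1/2\rfloor$. □

For $k=2$, part (a) is the bound (1). All the bounds are attained together on the path $0,\dots,D_k$ with $P_i=\{0,\dots,D_i\}$.

Note that centers supplied by the two-level result need not extend to a chain. Take the path $-2,\dots,8$ with $P_1=P_2=\{0\}$ and bounds $2,4,10$. The choice $c_1=c_2=-1$ is valid for the first two levels, but it is too far from the only possible third center $c_3=3$.

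## 3 From Center Chains to Spanning Trees

A center chain of a spanning tree is also a center chain of $G$. By Corollary 1, an instance is therefore infeasible if $G$ has no center chain. This can be tested in polynomial time. Start with all $D_1$-centers of $P_1$. At each later level $i$, retain the $D_i$-centers of $P_i$ within distance $(D_i-D_{i-1})/2$ of a point retained at level $i-1$. A chain exists exactly when some point is retained at level $k$.

We now show that passing this test guarantees a nearly feasible tree.

**Theorem 2** *If $G$ has a center chain, then it has a $\rho_k$-feasible spanning tree, where $\rho_k=2\cos(\pi/(k+2))$. For fixed $k$ such a tree can be found in polynomial time. A $2$-feasible tree can be found in polynomial time when $k$ is part of the input.*

The proof uses three lemmas. Fix a rational $\rho\in[\rho_k,2]$ and a positive integer $M$ with $M\rho\in\mathbb Z$. Subdivide every edge of $G$ into $2M$ edges and multiply all bounds by $2M$. In Lemmas 3–5, $G$ and $D_i$ refer to this scaled instance, and the sets $P_i$ are unchanged. The centers $c_i$ are now nodes, and all $D_i$ and $\rho D_i$ are even integers.

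### 3.1 Growing a Tree Along the Chain

Let $B(c,w)$ be the set of nodes within distance $w$ of $c$.

**Lemma 3** *Let $U$ be a subtree of $G$ of diameter at most $\Delta$, and let $w\ge0$ be an integer. Let $Y$ be either the set of nodes within distance $w$ of $U$, or a ball $B(c,w)$ around a node $c$ that meets $U$. Then $U$ extends to a subtree that contains $Y$ and has diameter at most $\Delta+2w$.*

*Proof* Contract $U$ to a single node. In the contracted graph take a breadth-first search tree of depth $w$, rooted at this node in the first case and at the image of $c$ in the second. It contains the contracted node and the image of $Y$. Undoing the contraction gives a tree that contains $U$ and $Y$. Every path in it consists of at most one subpath of $U$ and at most $2w$ other edges. □

Choose a map $\gamma$ from $\mathbb Z$ to the nodes of $G$ such that
$$\gamma(D_i/2)=c_i,\qquad d(\gamma(x),\gamma(y))\le|x-y|.$$
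To obtain it, follow shortest paths between consecutive centers, waiting where necessary, and let $\gamma$ be constant before $D_1/2$ and after $D_k/2$. For even integers $x\le y$ define
$$B[x,y]=B\Big(\gamma\big(\tfrac{x+y}{2}\big),\tfrac{y-x}{2}\Big).$$
These balls behave like intervals:

- (B1) If $x'\le x\le y\le y'$, then $B[x,y]\subseteq B[x',y']$, since the center moves by at most the increase in radius. In particular, $\gamma(x),\gamma(y)\in B[x,y]$.
- (B2) For even $w\ge0$, every node of $B[x-w,y+w]$ is within distance $w$ of $B[x,y]$.
- (B3) $P_i\subseteq B[0,D_i]$.

**Lemma 4** *Let $0=s_0\le s_1\le\dots\le s_k$ and $0=q_0\le q_1\le\dots\le q_k$ be even integers, and put $\Delta_j=q_j+2s_j$. There are subtrees $U_1\subseteq\dots\subseteq U_k$ such that $U_j$ has diameter at most $\Delta_j$ and contains*
$$B[\Delta_{h-1}-s_j,\ q_h+s_j]\qquad\text{for all }1\le h\le j.$$

*Proof* Let $U_0$ be the single node $\gamma(0)$, and suppose that $U_{j-1}$ has been built. It contains $\gamma(q_{j-1}+s_{j-1})$, so it meets
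$$B[q_{j-1}+s_{j-1},\ q_j+s_{j-1}].$$
Add this ball using Lemma 3. The diameter bound grows by $q_j-q_{j-1}$, and the tree now contains $B[\Delta_{h-1}-s_{j-1},\,q_h+s_{j-1}]$ for all $h\le j$.

Next add all nodes within distance $s_j-s_{j-1}$ of the tree. The diameter bound grows by $2(s_j-s_{j-1})$ and becomes $\Delta_j$. By (B2), the resulting tree $U_j$ contains the required balls. □

### 3.2 Choosing the Parameters

Advancing along the chain early lengthens the paths of the low levels, while advancing late lengthens those of the high levels. The next lemma balances the two effects.

**Lemma 5** *The numbers in Lemma 4 can be chosen so that, for every $1\le j\le k$,*

*(a) $\Delta_j\le\rho D_j$, and*

*(b) some $h$ with $1\le h\le j$ satisfies $\Delta_{h-1}\le s_j$ and $q_h+s_j\ge D_j$.*

*Proof* Put $r_0=s_0=s_1=0$, and define $r_1,s_2,r_2,\dots,s_k,r_k$ in this order by
$$r_i=\begin{cases}D_i+s_i&\text{if } i=k\text{ or }D_{i+1}\ge(\rho+1)D_i-s_i,\\ \rho D_i&\text{otherwise,}\end{cases}$$
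$$s_j=\max\{0,m_{1j},\dots,m_{j-1,j}\},\qquad m_{ij}=\min\{r_i,\ D_j+2s_i-r_i\}.$$
All these numbers are even integers. For $i<j$ we have
$$m_{ij}\le D_j+2s_i-\rho D_i,\qquad m_{i,i+1}\le D_i+s_i. \tag{4}$$
In the first case of the definition of $r_i$, both inequalities follow from $r_i=D_i+s_i\le D_{i+1}+2s_i-\rho D_i$. In the second case they follow from $r_i=\rho D_i$ and $D_{i+1}+2s_i-\rho D_i<D_i+s_i$.

*Step 1: a comparison sequence.* Let $\alpha=\pi/(2k+4)$, $u_j=\sin(j\alpha)$ and $\sigma_j=u_{j-1}/u_{j+1}$ for $1\le j\le k$. Since $\sigma_j=\cos2\alpha-\sin2\alpha\cot((j+1)\alpha)$, we have
$$0=\sigma_1\le\dots\le\sigma_k=\frac{\cos3\alpha}{\cos\alpha}=\rho_k-1.$$
The identities $u_{j-1}+u_{j+1}=2u_j\cos\alpha$ and $u_{j-1}+u_{j+3}=\rho_ku_{j+1}$ give
$$\sigma_{j+1}=\frac{1+\sigma_j}{\rho_k+1-\sigma_j},\qquad \sigma_{j+2}=\frac1{\rho_k-\sigma_j}, \tag{5}$$
whenever the indices are at most $k$. Also $\rho-2\sigma_j\ge2-\rho_k>0$.

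*Step 2: $s_j\le\sigma_jD_j$ for all $j$.* This holds for $j=1$. Let $j>1$, and assume it for all $i<j$. By (4),
$$m_{ij}\le D_j-(\rho-2\sigma_i)D_i. \tag{6}$$

If $i=j-1$, then (4) also gives $m_{ij}\le(1+\sigma_i)D_i$. Multiply this inequality by $\rho-2\sigma_i$, multiply (6) by $1+\sigma_i$, and add. Using (5) and $\rho\ge\rho_k$, we obtain
$$m_{ij}\le\frac{1+\sigma_i}{\rho+1-\sigma_i}\,D_j\le\sigma_jD_j.$$

If $i\le j-2$, we use $m_{ij}\le r_i\le\rho D_i$, which holds because $s_i\le(\rho-1)D_i$. Multiply this inequality by $\rho-2\sigma_i$, multiply (6) by $\rho$, and add. Since $\rho_k\le\rho\le2$,
$$m_{ij}\le\frac{\rho}{2(\rho-\sigma_i)}\,D_j\le\sigma_{i+2}D_j\le\sigma_jD_j.$$

This completes the induction. In particular,
$$D_j+s_j\le r_j\le\rho D_j\qquad(1\le j\le k). \tag{7}$$

*Step 3: monotonicity.* Let $1\le j<k$. For $i<j$ we have $0\le m_{i,j+1}-m_{ij}\le D_{j+1}-D_j$. By (7), also $m_{j,j+1}\le s_j+D_{j+1}-D_j$. Therefore
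$$0\le s_{j+1}-s_j\le D_{j+1}-D_j.$$
Both $s_j$ and $D_j-s_j$ are thus nondecreasing in $j$.

*Step 4: the numbers $q_h$.* For $1\le h\le k$ put
$$q_h=\min_{h\le i\le k}(r_i-2s_i).$$
These even integers are nondecreasing. They are positive because $r_i-2s_i\ge D_i-s_i\ge D_1$. Moreover $\Delta_j\le r_j$, so (7) gives (a).

For (b), choose the largest $h\le j$ with $r_{h-1}\le s_j$. It exists because $r_0=0$, and it satisfies $\Delta_{h-1}\le s_j$. If $h\le i<j$, then $r_i>s_j\ge m_{ij}$. Hence $m_{ij}=D_j+2s_i-r_i$, and so $r_i-2s_i\ge D_j-s_j$. If $i\ge j$, then $r_i-2s_i\ge D_i-s_i\ge D_j-s_j$. It follows that $q_h\ge D_j-s_j$. □

*Proof of Theorem 2* Apply Lemma 4 with the numbers from Lemma 5. By (B1) and (B3), the tree $U_j$ contains $P_j$, and its diameter is at most $\rho D_j$. Its distances do not change when it is extended to $U_k$. The original edges that lie entirely in $U_k$ therefore form a $\rho$-feasible spanning tree of the original graph. The construction takes time polynomial in $n$ and $M$.

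It remains to choose $\rho$. From now on $D_i$ denotes the original bound again. Taking $\rho=2$ and $M=1$ proves the last assertion, and for $k=1$ we take $\rho=1$.

For fixed $k\ge2$, the number $\rho_k$ is an irrational algebraic number, say of degree $g$. Liouville's inequality gives a constant $\kappa>0$ with $|\rho_k-a/b|\ge\kappa b^{-g}$ for all integers $a$ and $b\ge1$. Put $M=\lfloor D_k^g/\kappa\rfloor+1$ and $\rho=\lceil M\rho_k\rceil/M$. No fraction with denominator $D_i$ lies in $(\rho_k,\rho]$, so $\lfloor\rho D_i\rfloor=\lfloor\rho_kD_i\rfloor$ for all $i$. Distances between nodes are integers, so the tree is $\rho_k$-feasible. Finally, $M$ is polynomial in $n$. □

### 3.3 Edge Costs

Theorem 2 applies to every spanning subgraph with a center chain, so the levels can be bought separately and merged afterwards. We use the following result of Kortsarz and Peleg [8]: for every constant $D$, the cheapest tree of diameter at most $D$ containing a given terminal set can be approximated within $O(\log n)$ in polynomial time.

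**Corollary 2** *Fix $k$ and $D_1,\dots,D_k$. For every feasible instance, a $\rho_k$-feasible spanning tree of cost $O(\log n)\cdot\mathrm{OPT}$ can be found in polynomial time, where $\mathrm{OPT}$ is the minimum cost of a feasible tree.*

*Proof* By Corollary 1, an optimal tree $T^*$ has a center chain inside a subtree $K$ of constant size. We try all candidates for $K$ and the chain, and return the cheapest $\rho_k$-feasible tree found. Consider the correct candidate.

For each $i$, attach to $G$ two new paths of length $\lfloor D_i/2\rfloor$ and cost zero. Attach both at $c_i$ if $D_i$ is even, and one at each end of the central edge otherwise. Take $P_i$ and the two far ends as terminals. In any tree of diameter at most $D_i$ containing these terminals, the path between the far ends has length exactly $D_i$ and has $c_i$ as its middle point. Hence $c_i$ is a $D_i$-center of that tree.

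One such tree is contained in the union of $T^*$ and the two paths. The algorithm of [8] therefore finds one of cost $O(\log n)\cdot\mathrm{OPT}$. Delete the auxiliary paths and take the union of $K$ with these $k$ trees. This spanning subgraph has a center chain and costs $O(\log n)\cdot\mathrm{OPT}$. Apply Theorem 2 to it. □

## 4 Lower Bounds

The next theorem limits both the factor in Theorem 2 and the performance of any polynomial algorithm.

**Theorem 3** *Let $k\ge2$ and $1\le\rho<2^{1-1/k}$. There are constants $D_1<\dots<D_k$ for which the following hold.*

*(a) Some instance has a center chain in $G$ but no $\rho$-feasible spanning tree.*

*(b) It is NP-hard to distinguish feasible instances from instances with no $\rho$-feasible spanning tree.*

We reduce from satisfiability of CNF formulas in which every clause is *positive* (it has no negated variable) or *negative* (all its variables are negated). This problem is NP-complete: in an arbitrary formula, replace $\neg x$ by a new variable $x'$ and add the clauses $x\vee x'$ and $\neg x\vee\neg x'$. Let $\varphi$ be such a formula, with nonempty clauses and at least one clause of each kind.

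### 4.1 The Construction

Put $\lambda=2^{1-1/k}$, $g_i=1+\lambda+\dots+\lambda^{i-1}$, and
$$R_i=\lfloor Ng_i\rfloor,\qquad D_i=2R_i+8,$$
where $N$ is a large integer. Since $\lambda^m>2^{m-1}$ for $1\le m<k$, we have $g_{i+1}>2^i$ for $1\le i<k$. Also $g_{i+1}-1=\lambda g_i$ and $(\lambda-1)g_k=2^{k-1}-1$. We can therefore fix $N$, depending only on $k$ and $\rho$, so that $R_{i+1}>2^iN$ for $1\le i<k$ and
$$2(R_{i+1}-N)-1>\rho D_i\qquad(1\le i<k), \tag{8}$$
$$(2^k-2)N+2R_k>\rho D_k. \tag{9}$$

A *gadget* has an *entrance*, an *exit*, and one node for each variable and each clause of $\varphi$. Every variable node is adjacent to the entrance, to the exit, and to the nodes of the clauses containing it.

A *branch of type $i$ at a node $w$* is defined recursively. It contains a new path of length $2^{i-1}N$ starting at $w$, called its *stem*. If $i=k$, it contains nothing else. If $i<k$, it also contains

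- a new gadget whose entrance is the last node of the stem,
- a new path of length $R_{i+1}-2^iN$, called the *link*, from the exit to the node $c_{i+1}$ defined below, and
- a branch of type $i+1$ at each negative clause node of the gadget.

This stem, gadget and link are said to have type $i$.

The graph $G$ consists of three parts:

- a path through nodes $c_1,\dots,c_k$, called the *spine*, with $R_{i+1}-R_i$ edges between $c_i$ and $c_{i+1}$;
- a pendant path of length $R_k$ from $c_k$ to a node $z$;
- $k$ branches of type $1$ at $c_1$.

For $i<k$, the set $P_i$ consists of all nodes of stems of type at most $i$, including their ends, and all positive clause nodes of gadgets of type at most $i$. We put $P_k=V$. Since $k$ and $N$ are constants, the instance has size polynomial in that of $\varphi$.

### 4.2 Analysis of the Construction

**Lemma 6** *The nodes $c_1,\dots,c_k$ form a center chain of $G$. If $\varphi$ is satisfiable, then the instance is feasible.*

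*Proof* The spine gives $d(c_i,c_j)\le R_j-R_i=(D_j-D_i)/2$ for $i<j$. Hence a node within distance $R_i+4$ of $c_i$ is within distance $D_j/2$ of $c_j$ for all $j\ge i$.

The nodes of a stem of type $1$ are within distance $R_1=N$ of $c_1$. A negative clause node of type $i$ is within distance $R_{i+1}-2^iN+2$ of $c_{i+1}$, by way of the exit. Thus every node of a stem of type $i$ is within distance $R_i+2$ of $c_i$, and every node of a gadget of type $i$ is within distance $R_i+4$ of $c_i$. The nodes of links, of the spine and of the path to $z$ are within distance $R_k$ of $c_k$. This proves the first assertion.

Now take a satisfying assignment, and keep all edges outside the gadgets. In each gadget, join the true variables to the entrance and the false variables to the exit. Join each positive clause to one of its true variables, and each negative clause to one of its false variables. Every gadget splits into two trees, one hanging from its stem and one from its link. The result is therefore a spanning tree.

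In this tree the estimates for negative clauses, stems and links remain valid. True variables and positive clauses are within distance two of their entrance. False variables of type $i$ are within distance $R_{i+1}$ of $c_{i+1}$, and they belong only to $P_k$. Hence $c_1,\dots,c_k$ is a center chain of the tree, which is feasible by Corollary 1. □

**Lemma 7** *If $\varphi$ is unsatisfiable, then $G$ has no $\rho$-feasible spanning tree.*

*Proof* Suppose that $T$ is $\rho$-feasible, and root it at $c_1$. Put $C=\{c_1,\dots,c_k\}$. The *foot* $f(v)$ of a node $v$ is the first node of $C$ on the path in $T$ from $v$ to $c_1$.

Let $K$ be the smallest subtree of $T$ containing $C$. Every component of $K-C$ contains the parent of some node of $C\setminus\{c_1\}$, so there are at most $k-1$ such components. The branches of type $1$, with $C$ removed, are $k$ distinct components of $G-C$. One of them, say $A$, is therefore disjoint from $K$. If $u,v\in A\cup\{c_1,z\}$ have different feet, then their paths to their feet are disjoint and meet $K$ only in those feet. Hence
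$$d_T(u,v)=d_T(u,f(u))+d_T(f(u),f(v))+d_T(f(v),v). \tag{10}$$

Assign each node a *position* $p(v)$ as follows. Put $p(c_1)=0$. Let $p$ increase by one along each edge of the spine, the path to $z$, the stems and the links, in the directions in which they were described. Let $p$ be constant on each gadget. This is consistent, and it gives $p(c_i)=R_i-N$ and $p=(2^i-1)N$ at the end of a stem of type $i$. Positions of adjacent nodes differ by at most one, so $d_T(u,v)\ge|p(u)-p(v)|$.

We will use the following fact.

(∗) *If $i<j\le k$, there are no $u,v\in P_i\cap(A\cup\{c_1\})$ with $f(u)=c_1$, $f(v)=c_j$ and $p(v)\le p(u)+1$.*

Indeed, for such a pair (10) and (8) would give
$$d_T(u,v)\ge p(u)+p(c_j)+\big(p(c_j)-p(v)\big)\ge2(R_{i+1}-N)-1>\rho D_i.$$

We claim that for every $i\le k$, the set $A\cup\{c_1\}$ contains a stem of type $i$ whose first node $w$ has foot $c_1$. For $i=1$ take $w=c_1$. Suppose the claim holds for some $i<k$.

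The branch with this stem is attached to the rest of $G$ only at $w$ and at $c_{i+1},\dots,c_k$. Each of its nodes therefore has foot $c_1$, or foot $c_j$ with $j>i$. Applying (∗) to consecutive nodes of the stem shows that all of them, including the entrance, have foot $c_1$. The positive clause nodes of the gadget have the same position as the entrance, so by (∗) they have foot $c_1$ as well.

Call a variable true if its node in this gadget has foot $c_1$. The parent of a positive clause node is one of its variable nodes and has the same foot. Thus all positive clauses are satisfied. Since $\varphi$ is unsatisfiable, some negative clause contains only true variables. Let $w'$ be its node.

Suppose that the parent of $w'$ is not a variable node. Then the path from $w'$ to the root enters the branch of type $i+1$ at $w'$. It can leave that branch only through some $c_j$ with $j>i+1$, so $f(w')$ is such a node. The entrance and $w'$ both lie in $P_{i+1}$ and have equal positions, which contradicts (∗). The parent of $w'$ is therefore a true variable, and $f(w')=c_1$. This proves the claim for $i+1$.

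Stems of type $k$ are pendant paths. By the claim, one of them ends in a node $u\in A$ with foot $c_1$. Since $f(z)=c_k$, equations (10) and (9) give
$$d_T(u,z)\ge(2^k-1)N+(R_k-N)+R_k>\rho D_k,$$
a contradiction. □

*Proof of Theorem 3* Lemmas 6 and 7 give the reduction required in (b). Applying them to any unsatisfiable formula gives (a). □

The hardness extends to complete graphs with costs. Give the edges of $G$ cost zero and all other pairs cost one. An algorithm that returns a $\rho$-feasible tree within any finite factor of $\mathrm{OPT}$ would then decide whether $\varphi$ is satisfiable.

## 5 Conclusions

The bound of [4] on the distance between two centers extends, without loss, to a simultaneous characterization of feasible trees with any number of levels. In the input graph the same center condition can be tested in polynomial time, and it guarantees a spanning tree that exceeds each bound by a factor of at most $2\cos(\pi/(k+2))$. The factors $\sqrt2$ for two levels and $2$ for arbitrarily many levels are best possible. Unless $\mathrm P=\mathrm{NP}$, no other necessary condition that can be tested in polynomial time guarantees smaller ones.

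We have not determined the optimal factor for fixed $k\ge3$. For three levels it lies between $2^{2/3}\approx1.587$ and $(1+\sqrt5)/2\approx1.618$. It would also be worthwhile to use the small central subtree of Corollary 1 in layered graph formulations for more than two levels.
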